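# Competitive Lipschitz Lifelong Planning with Certificates: A Packing-Number Law and a Threshold at Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Monte Carlo planners such as LiZero reuse samples from past tasks to bound the values of a new task. We ask how close such a planner can come to the cheapest way of solving the same tasks in hindsight. We study finite discounted MDPs with a generative model, bounded branching, and known bounds on the total-variation distances between tasks. Each task must end with a Bellman certificate. The benchmark is an offline rival that knows the whole sequence but must remain sound when the distance bounds are multiplied by $\kappa$. It also carries a constant handicap in accuracy, confidence and payoff range. For every metric on the tasks, we show that the best competitive ratio, in the worst case over MDPs and arrival orders, is a packing number of the metric. This holds up to constants, logarithmic factors and an arbitrarily small change in $\kappa$. One algorithm, LiCert, attains this ratio on every instance, with no polynomial factor in the horizon or in the numbers of states and actions. In particular, there is a sharp threshold. For $\kappa>3$ the ratio is polylogarithmic on every metric, while for $\kappa<3$ it can be $\Omega(T/\log T)$ over $T$ tasks.

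## 1 Introduction

Monte Carlo Tree Search (MCTS) uses upper confidence bounds to decide where to spend simulations [1]. An agent that meets many related tasks should not have to rebuild these bounds each time. Building on Lipschitz lifelong reinforcement learning [2], Zhang and Lan [3] proposed LiZero. Its adaptive bound, aUCT, adds a distance term and a confidence term to the Q-value of each past task and takes the minimum. They derive an acceleration factor by comparing two upper bounds on sampling cost. That comparison does not say how much acceleration is possible, or whether an online agent can obtain it.

We consider this question for a whole lifetime of tasks. A sample taken now may serve many later tasks, or none. With hindsight, one could sample each state-action pair at a few well-placed tasks, and only as precisely as the lifetime requires. An online planner sees neither the future tasks nor which pairs will matter in them.

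This paper proposes LiCert and compares it with every offline rival on every instance. The setting is finite discounted MDPs with a generative model, bounded branching and known total-variation bounds between tasks. Both sides must output Bellman certificates. The rival may be designed for the actual lifetime and may sample any task at any time. In return, it must remain sound for distance bounds that are $\kappa$ times larger, and it carries a constant handicap (Definition 3.1).

The competitive ratio is governed by one geometric quantity. It is the largest $k$ such that some ball of radius $r\le 1/k$ contains $k$ tasks that are pairwise more than about $(\kappa-1)r$ apart. Two tasks in such a ball are at most $2r$ apart, so this number drops to one when $\kappa>3$.

Our contributions in this setting are as follows. First, we define an explicit cost $N^*$ for each lifetime and prove that no rival beats it by more than logarithmic factors (Theorem 3.3). Second, we prove that LiCert pays at most the packing number times this cost, again up to logarithms (Theorems 3.5 and 3.6). Finally, we prove that the packing number is unavoidable for every task metric under a worst-case arrival order (Theorem 5.1), which gives the threshold at three.

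## 2 Background

Transferred upper bounds can reduce exploration [2, 4]. Feng, Yin and Yang [5] bound the cost of a new task by the number of potentially optimal actions in one exactly known source. Their bounds nearly match when the source has large gaps. Other work identifies the current task within a finite pool [6, 7]. For bandits, Cheung and Lyu [8] analyze the minimum of a standard and a transferred confidence bound, and show that a bound on the bias is needed; see also [9]. These results do not compare an online planner with the best allocation of samples across an arbitrary sequence of MDPs.

Instance-dependent bounds for one MDP appear in [10, 11, 12]. For deterministic MDPs, those of [12] match up to the squared horizon and logarithms. Our comparison is in the spirit of the optimality of A* [13], of certified Lipschitz optimization [14], and of Kahan's model of moving data [15]. Giving the online side an advantage is the resource augmentation of Sleator and Tarjan [16]. LiCert borrows its gap-weighted descent from Bounded RTDP [17] and its random batch sizes from Meyerson's online facility location algorithm [18]. Its analysis uses total-variance arguments of the kind in [19, 20].

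**Tasks.** The state set $\mathcal S$ and the action sets are finite, and $z=(s,a)$ denotes a state-action pair. The discount is $\gamma\in(0,1)$. Rewards lie in a finite subset of $[0,1-\gamma]$, so values lie in $[0,1]$. Task $t\in\{1,\dots,T\}$ has a start state $s_t$ and, for each $z$, a law $p_t(z)$ on *outcomes* $(R,s')$. A simulator call returns one independent draw from such a law.

For a table $V$, put $f_V(R,s')=R+\gamma V(s')$. We write $pf$ for the expectation of $f$ under $p$, and $V_t^*$ for the optimal value of task $t$.

Let $\rho$ be a pseudometric on the tasks. A lifetime is *$\kappa$-Lipschitz* if
$$\mathrm{TV}(p_t(z),p_i(z))\le\kappa\,\rho(t,i)\qquad\text{for all }z,t,i .$$
Unlike [3], we bound the distance at every pair, since an average over pairs does not control an individual Q-value. The actual lifetime is fixed in advance and is 1-Lipschitz. It has *branching $B$*: for each $z$, at most $B$ outcomes occur across all tasks.

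**Online planners.** An online planner knows $B$. In task $t$ it learns $s_t$ and the distances to earlier tasks, and it can simulate only task $t$. Before moving on, it must output a *certificate* $(U,\pi,L)$ for a given accuracy $\epsilon\in(0,1)$:
$$U(s)\ge p_t(s,a)f_U\quad\text{for all }(s,a), \tag{1}$$
$$L(s)\le p_t(s,\pi(s))f_L\quad\text{for all }s,\qquad U(s_t)-L(s_t)\le\epsilon .$$
These conditions imply $L\le V_t^\pi\le V_t^*\le U$, so $\pi$ is $\epsilon$-optimal from $s_t$.

## 3 Our Proposed Solution

### 3.1 Deriving the Cost of a Lifetime

We start with the algorithms that we compete against. All proofs are in the appendix.

**Definition 3.1.** Let $\kappa\ge1$ and $D\ge2$. A *$(\kappa,D)$-rival* for a given lifetime is an algorithm that may be designed for that lifetime and may simulate its tasks in any order. It halts almost surely and outputs tables $U_1,\dots,U_T\in[0,D]^{\mathcal S}$ with two properties.

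- *Soundness.* On every $\kappa$-Lipschitz lifetime, each $U_t$ satisfies (1) with probability at least $1-1/D$. These lifetimes may include a terminal outcome $\top$ with payoff $f_V(\top)=D$.
- *Tightness.* On the given lifetime, each $U_t$ satisfies $U_t(s_t)\le V_t^*(s_t)+\epsilon/D$ with probability at least $1-1/D$.

Its *cost* is its expected number of calls on the given lifetime.

We call $D$ the *handicap*. Some handicap is needed even for one task. Suppose that one of many actions gives the maximal reward forever and the others give nothing. Without $\top$, the table $U\equiv1$ is sound and tight at no cost, while an online planner must find the action. As Theorem 5.1 shows, no constant handicap removes the effect of the task geometry.

Next we measure what a set of samples reveals about a task.

**Definition 3.2.** An *allocation* assigns a real number $n(z,i)\ge0$ to every pair and task. Fix $(z,t)$, and let $n_r=\sum_{i:\rho(t,i)\le r}n(z,i)$. Define
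$$w(v)=\min\Big\{1,\ \inf\{r>0:\ r^2n_r\ge v+r\}\Big\},\qquad w_0=w(0).$$
Let $f^*=f_{V_t^*}$, and let $v(y)=\min\{\Pr(f^*>y),\Pr(f^*\le y)\}$ under $p_t(z)$. Put
$$b=\int_0^1w(v(y))\,dy .$$
For $A>0$ and $K\ge2$, let $U_t^n$ be the solution of
$$U(s)=\min\Big\{4,\ \max_a\big[p_t(s,a)f_U+A\,b(s,a)+K\,w_0(s,a)\big]\Big\}. \tag{2}$$
The allocation is *sufficient* if $U_t^n(s_t)\le V_t^*(s_t)+\epsilon/K$ for every $t$. The cost $N^*(A,K)$ is the infimum of $\sum_{z,i}n(z,i)$ over sufficient allocations.

The radius $w(v)$ balances distance against sampling error for an event of probability $v$. These are the two ingredients of aUCT, but here every quantile of the outcome has its own radius. A few nearby samples can exclude a rare jump, while many distant samples locate the bulk of the distribution. Note that $N^*\ge1$, since an allocation of total below one has $w_0=1$ everywhere.

**Theorem 3.3 (Cost of any rival).** *Let $0<A<\kappa-1$ and $K\ge2$. There are constants $D$ and $C$, depending only on $\kappa,A,K$, such that on every 1-Lipschitz lifetime the cost $N$ of every $(\kappa,D)$-rival satisfies*
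$$N^*(A,K)\le C\,N\ln^2(e+N).$$

### 3.2 Our Proposed LiCert Algorithm

LiCert works in rounds, numbered $k=1,2,\dots$ across the lifetime. Let $\beta_k=8B\ln(2k/\delta)$, and let $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Let $N_i(z)$ be the number of samples of $z$ taken so far in task $i$, and let $\hat p_i(z)$ be their empirical law. Each round in task $t$ has three stages.

**Transfer.** Let $\mathcal C(z)$ consist of the laws $q$ such that, for every $i\le t$ with $N_i(z)\ge1$, some law $q'$ satisfies
$$\mathrm{TV}(q,q')\le\rho(t,i),\qquad h^2(q',\hat p_i(z))\le\beta_k/N_i(z).$$
If this set is empty, we use all laws. Put
$$u(z)=\min\Big\{1,\ \min_{i\le t}\big[\rho(t,i)+\beta_k/N_i(z)\big]\Big\}.$$
Solve the contraction equations
$$U(s)=\max_a\Big[u+(1-u)\max_{q\in\mathcal C}qf_U\Big],\qquad L(s)=(1-u)\min_{q\in\mathcal C}qf_L. \tag{3}$$
In the first, $u$ and $\mathcal C$ are evaluated at $(s,a)$, and $\pi(s)$ and $q^+$ denote the maximizers. In the second, they are evaluated at $(s,\pi(s))$, and $q^-$ denotes the minimizer. If $U(s_t)-L(s_t)\le\epsilon$, the task ends.

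**Selection.** The gap $G=U-L$ satisfies $G=e+\tilde PG$, where
$$e(s)=u+(1-u)(q^+-q^-)f_L,\qquad \tilde P(s,s')=\gamma(1-u)\,q^+(\text{next state is }s'). \tag{4}$$
Descend from $s_t$. At $s$, stop with probability $e(s)/G(s)$, or move to $s'$ with probability $\tilde P(s,s')G(s')/G(s)$. Select $z=(s,\pi(s))$ at the stopping state. The descent uses no simulator calls.

**Simulation.** Draw $M\in\{1,\dots,k\}$ with $\Pr(M\ge j)=1/j$, and simulate $z$ exactly $M$ times.

The random batch replaces knowledge of the future. It has only logarithmic mean. Yet after about $m$ selections within a cluster of tasks, one of them is likely to hold $m$ samples and can serve the rest of the cluster.

**Definition 3.4.** For $\lambda>0$, let $\Psi(\lambda)$ be the largest $k$ with the following property. For some $r\in(0,1/k]$, there are $k$ tasks that lie within distance $r$ of a common task and are pairwise more than $\lambda r$ apart.

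Always $1\le\Psi(\lambda)\le T$. By the triangle inequality, $\Psi(\lambda)=1$ for $\lambda\ge2$.

**Theorem 3.5 (Cost of LiCert).** *Let $0<\lambda<A$. There are constants $K=K(\lambda,A)$ and $C=C(\lambda,A,B)$ such that the following holds on every 1-Lipschitz lifetime with branching $B$. With probability at least $1-\delta$, LiCert certifies all tasks using at most*
$$C\,\Psi(\lambda)\,N^*\ln^4\frac{e+B\Psi(\lambda)N^*}{\delta}$$
*calls, where $N^*=N^*(A,K)$. If $A>4$, then $C$ can be taken linear in $B$.*

Choosing $A$ between $\lambda$ and $\kappa-1$ in Theorems 3.3 and 3.5 gives the main result.

**Theorem 3.6 (Competitive ratio).** *Let $0<\lambda<\kappa-1$. There are constants $D=D(\kappa,\lambda)$ and $C=C(\kappa,\lambda,B)$ such that the following holds. If a 1-Lipschitz lifetime with branching $B$ has a $(\kappa,D)$-rival of cost $N$, then with probability at least $1-\delta$ LiCert certifies all its tasks using at most*
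$$C\,\Psi(\lambda)\,N\ln^6\frac{e+B\Psi(\lambda)N}{\delta}$$
*calls. If $\kappa>5$, then $C$ can be taken linear in $B$.*

LiCert does not depend on $\kappa$ or $\lambda$. The discount, the accuracy and the numbers of states and actions affect the ratio only through $\ln N$.

## 4 Applying the Guarantee in Practice

### 4.1 Drifting Tasks and Unknown Distances

Many lifetimes have a simple geometry. If $\rho(t,i)$ is the accumulated drift between times $t$ and $i$, the tasks lie on a line. At the other extreme, no distances are supplied, and a planner may try to estimate them from samples, as proposed in [3].

**Corollary 4.1.** *Consider lifetimes with branching $B$.*

*(i) If the tasks embed isometrically in a normed space of fixed dimension $d$, then LiCert has a polylogarithmic ratio against $(\kappa,D)$-rivals for every fixed $\kappa>1$ and a suitable $D(\kappa)$.*

*(ii) There is an absolute constant $D$ with the following property. Suppose that a rival with handicap $D$ is sound on all lifetimes, with no distance promise, and has cost $N$. Then with probability at least $1-\delta$, the tasks can be certified with no transfer at all in $O\big(BN\ln^6((e+BN)/\delta)\big)$ calls.*

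For (i), a volume comparison gives $\Psi(\lambda)\le(1+2/\lambda)^d$. For (ii), apply Theorem 3.6 with $\kappa=6$, $\lambda=2$ and $\rho(t,i)=1$ for $t\ne i$. LiCert then ignores the samples of earlier tasks.

Part (ii) holds even if all tasks are identical. Up to the handicap and the stated factor, estimating distances from simulator calls cannot accelerate certified planning.

### 4.2 Rivals Without Certificates

A *value-only $(\kappa,D)$-rival* outputs one number for each task. On every $\kappa$-Lipschitz lifetime, with $\top$ allowed, each number must be within $\epsilon/D$ of $V_t^*(s_t)$ with probability at least $1-1/D$.

Let $H=\lceil\ln(D^2/\epsilon)/(1-\gamma)\rceil$. Let $\nu$ be the largest number of states that one deterministic stationary policy can reach from the start of a task in fewer than $H$ steps.

**Theorem 4.2.** *Theorems 3.3 and 3.6 hold for value-only rivals, with $N$ replaced by $\nu N$.*

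For deterministic transitions with noisy rewards, $\nu\le H$. In that case, dropping the rival's certificate costs at most one factor of the effective horizon.

## 5 Evaluations

We evaluate LiCert analytically, by showing that no online planner avoids the packing number.

**Theorem 5.1 (Matching lower bound).** *Let $\kappa\ge1$, $\lambda>\kappa-1$ and $D\ge2$. There is a constant $c=c(\kappa,\lambda,D)>0$ such that the following holds for every pseudometric on $T$ tasks. There are an arrival order, an accuracy $\epsilon$, a 1-Lipschitz lifetime with $B=2$ and $\gamma=1/2$, and a $(\kappa,D)$-rival of cost $N$ for it. Consider any online planner that certifies all tasks with probability at least $0.9$ on every 1-Lipschitz lifetime with $B=2$. On this lifetime, with probability at least $1/2$, it makes more than*
$$c\,\Psi(\lambda)\,N/\ln(2T)$$
*calls.*

The idea is that the rival samples the center of a ball of radius $r$. The true value rises as fast as allowed away from the center, so the rival's transferred bound is loose by at most $(\kappa-1)r$. The online planner meets the packed tasks first, and they are too far apart to help one another.

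**Corollary 5.2 (Threshold at three).** *Fix $B\ge2$. For $\kappa>3$ and a suitable $D(\kappa)$, LiCert has a polylogarithmic ratio against $(\kappa,D)$-rivals on every task metric. For $1\le\kappa<3$ and every fixed $D$, there are lifetimes on which every online planner as in Theorem 5.1 has ratio $\Omega(T/\log T)$.*

The first claim is Theorem 3.6 with $\lambda=2$. For the second, take a star with $T-1$ leaves at distance $1/T$ from its center. Then $\Psi(\lambda)\ge T-1$ for every $\lambda<2$.

## 6 Conclusions

For certified lifelong planning with known distances and bounded branching, the best ratio against handicapped offline rivals is a packing number of the task metric, up to constants, logarithms and an arbitrarily small change in $\kappa$. The formula $N^*$ describes what transfer can save on each particular lifetime.

The result has limitations. Our handicap $D$ is large, and the cost of an instance can be sensitive to it. For $\kappa\le5$, our constant is exponential in $B$. We count simulator calls and not computation. The case $\kappa=3$ remains open.

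## Impact Statement

This work is theoretical. Its certificates rely on the supplied distance bounds and can be wrong if those bounds are wrong.

## A Appendix

We use three standard facts.

**(F1)** We have $h^2\le2\,\mathrm{TV}$ and $h^2\le\mathrm{KL}$. For $h=h(q,q')$ and any function $g$,
$$|(q'-q)g|\le2h\sqrt{\mathrm{Var}_qg}+h^2(\max g-\min g).$$
To see this, write $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$, apply it to $g-qg$, and use Cauchy–Schwarz.

**(F2)** The empirical law of $n$ independent draws from a law $p$ with at most $B$ outcomes satisfies $\Pr(\mathrm{KL}(\hat p\|p)>x/n)\le(n+1)^Be^{-x}$ [21, Theorem 11.2.1].

**(F3)** Suppose that an almost surely halting algorithm makes $n(z,i)$ expected calls to $(z,i)$ under lifetime $p$. The probability of any event of its run differs between lifetimes $p$ and $q$ by at most
$$\Big(\tfrac12\sum_{z,i}n(z,i)\,\mathrm{KL}(p_i(z)\|q_i(z))\Big)^{1/2}.$$
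This is [22, Lemma 1] combined with Pinsker's inequality.

When a law on outcomes is applied to a table, the table is evaluated at the next state.

### A.1 Proof of Theorem 3.3

Put $A'=(A+\kappa-1)/2$. Choose $\eta\in(0,1/36]$ so that
$$1+A'+2\eta\le\kappa,\qquad(1-3\sqrt\eta)(1-\eta)^2A'\ge A .$$
Set $D=\max\{19/\sqrt\eta,\ 16(A+K)/\eta\}$. We first build a perturbation that a given allocation cannot detect.

**Lemma A.1.** *Let $n$ be an allocation of total $N$. Put $J=\ln(e+N)$ and $\Lambda=16\kappa^2J^2/\eta^2$. Fix $(z,t)$, write $p_i=p_i(z)$, and let $r_0$ be the value of $w_0$ under $n$. There are laws $q_1,\dots,q_T$ and a number $\ell\ge0$ such that:*

*(a) $\mathrm{TV}(q_i,q_j)\le\kappa\rho(i,j)$ for all $i,j$.*

*(b) $\sum_in(z,i)\,\mathrm{KL}(p_i\|q_i)\le3\eta$.*

*(c) $q_t=(1-\eta r_0)(1+\psi)p_t+\eta r_0\delta_\top$, where $p_t\psi=0$, $\;p_t\psi^2\le\eta^2r_0/4$ and $p_t(\psi f^*)\ge A'\ell$.*

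*(d) Under the allocation $2\Lambda n$, we have $w_0\le r_0$ and $b\le r_0+\ell$.*

*Proof.* For $r\in(r_0,1)$ put $\alpha_r=\Lambda r^2n_r$. On this range $n_r\ge1/r_0$. Therefore
$$\alpha_r\ge\Lambda r\ge2r,\qquad\int_{r_0}^1\frac{dr}{\alpha_r}\le\frac1\Lambda .$$
Also $\ln(1/r_0)\le J$, because $r_0\ge\min\{1,1/N\}$.

The set $\{y\in[0,1]:v(y)\ge\alpha_r\}$ is an interval. Let $\ell_r$ be its length, and put $\ell=\int_{r_0}^1\ell_r\,dr$. If $v<\alpha_r$, then $2\alpha_r\ge v+r$, so $w(v)\le r$ under $2\Lambda n$. Hence, under that allocation,
$$w(v)\le r_0+\int_{r_0}^1\mathbf 1\{v\ge\alpha_r\}\,dr .$$
Taking $v=0$, and then integrating over $v=v(y)$, proves (d).

When $\ell_r>0$, let $y_-<y_+$ be the endpoints of the interval. The events $E_r^+=\{f^*\ge y_+\}$ and $E_r^-=\{f^*\le y_-\}$ are disjoint, and each has $p_t$-probability at least $\alpha_r$. If $\rho(t,i)\le r$, each has $p_i$-probability at least $\alpha_r-r\ge\alpha_r/2$. In that case define
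$$\mu_{i,r}=p_i(\cdot\mid E_r^+)-p_i(\cdot\mid E_r^-).$$
If $\ell_r=0$ or $\rho(t,i)>r$, put $\mu_{i,r}=0$. Now set
$$\psi_ip_i=A'\!\int_{r_0}^1\mu_{i,r}\,dr,\qquad\theta_i=\eta\,(r_0-\rho(t,i))_+,\qquad q_i=(1-\theta_i)(1+\psi_i)p_i+\theta_i\delta_\top .$$
We have $p_i\psi_i=0$ and $|\psi_i|\le2A'/\Lambda\le1/2$, so each $q_i$ is a law.

For (a), the radii lying between $\rho(t,i)$ and $\rho(t,j)$ have measure at most $\rho(i,j)$. There $\frac12\|\mu_{i,r}-\mu_{j,r}\|_1\le1$. For larger radii, use
$$\|p_i(\cdot|E)-p_j(\cdot|E)\|_1\le2\|(p_i-p_j)\mathbf 1_E\|_1/p_i(E)$$
to obtain $\frac12\|\mu_{i,r}-\mu_{j,r}\|_1\le4\rho(i,j)/\alpha_r$. Thus
$$\mathrm{TV}(q_i,q_j)\le(1+\eta+A'+4A'/\Lambda)\rho(i,j)\le\kappa\rho(i,j).$$

The density of $\mu_{i,r}$ with respect to $p_i$ has second moment at most $4/\alpha_r$. By Minkowski's inequality and Cauchy–Schwarz,
$$p_i\psi_i^2\le\frac{4A'^2J}{\Lambda}\int_{r_0}^1\frac{\mathbf 1\{\rho(t,i)\le r\}}{r\,n_r}\,dr .$$
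It follows that $\sum_in(z,i)p_i\psi_i^2\le\eta^2/4$ and $p_t\psi_t^2\le\eta^2r_0/4$. Since $\mu_{t,r}f^*\ge\ell_r$, (c) holds with $\psi=\psi_t$.

Finally, $\mathrm{KL}(p_i\|q_i)\le2\theta_i+p_i\psi_i^2$. The tasks with $\rho(t,i)<r_0$ carry allocation at most $1/r_0$. Hence $\sum_in(z,i)\theta_i\le\eta$, which proves (b). ∎

Let $n$ be the rival's expected call counts. We may assume that their total $N$ is finite. We show that $2\Lambda n$ is sufficient, which proves the theorem. Fix a task $t$.

**A table that is valid for the perturbation has slack.** Let $U\in[0,D]^{\mathcal S}$ satisfy (1), and put $g=U-V_t^*\in[0,D]$. Define
$$\varphi(x)=x-\frac{\eta x^2}{2D},\qquad\tilde U=V_t^*+\varphi(g).$$
Then $U/2\le\tilde U\le U$, and $\varphi'\in[1-\eta,1]$ on $[0,D]$.

Fix $z=(s,a)$ and write $p=p_t(z)$. Put
$$\xi=U(s)-pf_U\ge0,\qquad\Delta=V_t^*(s)-pf^*\ge0,\qquad\sigma^2=\mathrm{Var}_p(\gamma g).$$
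Since $g(s)-\gamma pg=\xi-\Delta$, we have $\varphi(g(s))-\varphi(\gamma pg)\ge(1-\eta)\xi-\Delta$. Also
$$\gamma\,p\varphi(g)\le p\varphi(\gamma g)=\varphi(\gamma pg)-\eta\sigma^2/(2D).$$
Together these give
$$\tilde U(s)-pf_{\tilde U}\ge(1-\eta)\xi+\frac{\eta\sigma^2}{2D}\ge0. \tag{5}$$

Call $z$ *good* for $U$ if $U(s)\le D/2$ and $U(s)\ge q_tf_U$, where $q_t$ comes from Lemma A.1. In that case $pf_U\le D/2$, so (c) gives
$$\xi\ge\frac{\eta r_0D}2+(1-\eta)A'\ell-\frac\eta2\sqrt{r_0}\,\sigma .$$
We also have $\frac\eta2\sqrt{r_0}\,\sigma\le\frac{\eta\sigma^2}{2D}+\frac{\eta Dr_0}8$. For good $z$, (5) therefore improves to
$$\tilde U(s)-pf_{\tilde U}\ge(1-\eta)^2A'\ell+\eta Dr_0/8. \tag{6}$$

**Averaging the rival's output.** Now let $U$ be the rival's random table for task $t$. Let $\mathcal E$ be the event that it satisfies (1) and is tight, so $\Pr(\mathcal E)\ge1-2/D$. Put $\bar U=\mathbb E[\tilde U\mid\mathcal E]$.

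Replacing the laws of the single pair $z$ by $q_1,\dots,q_T$ gives a $\kappa$-Lipschitz lifetime. By soundness, (b) and (F3), on the actual lifetime
$$\Pr(U(s)<q_tf_U)\le1/D+2\sqrt\eta .$$
If $\bar U(s)<4$, Markov's inequality gives $\Pr(U(s)>D/2\mid\mathcal E)\le16/D$. Then $z$ is good with conditional probability at least $1-2\sqrt\eta-19/D\ge1-3\sqrt\eta$. Averaging (5) and (6), and then using (d), gives
$$\bar U(s)-pf_{\bar U}\ge A\ell+(A+K)r_0\ge Ab+Kw_0,$$
where $b$ and $w_0$ refer to $2\Lambda n$.

Thus $\min\{4,\bar U\}$ is a supersolution of the monotone contraction (2). It follows that
$$U_t^{2\Lambda n}(s_t)\le\bar U(s_t)\le V_t^*(s_t)+\epsilon/D\le V_t^*(s_t)+\epsilon/K.\qquad∎$$

### A.2 Proof of Theorem 3.5

Choose $0<\eta\le\min\{\lambda,1/2\}$ so small that
$$A_0=(\lambda+2\eta)(1+\eta)\quad\text{satisfies}\quad c_0:=(1-\eta)A-(1+\eta)A_0>0 .$$
Constants $C,C_1,\dots$ depend only on $\lambda$ and $A$. In particular, they do not depend on $K$, which is chosen in Step 3.

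Fix a sufficient allocation $n$ of total $N\le2N^*$. The quantities $n_r$, $w$, $w_0$ and $b$ refer to this allocation. We consider rounds $k\le k_*$, where the even integer $k_*$ is chosen in Step 5. Put $\beta'=(16/\eta)^2\beta_{k_*}$.

**Step 1: confidence.** Call round $k$ *valid* if $h^2(\hat p_i(z),p_i(z))\le\beta_k/N_i(z)$ whenever $N_i(z)\ge1$.

Index each sampled $(z,i)$ by the round in which it was first sampled. Before round $k$ there are at most $k$ such indices, each with at most $k^2$ samples. By (F2), round $k$ is invalid with probability at most
$$k^3(k^2+1)^Be^{-\beta_k}\le\delta/(6k^2).$$
So all rounds are valid with probability at least $1-\delta/3$.

In a valid round, $p_t(z)\in\mathcal C(z)$. The tables in (3) then satisfy both Bellman inequalities of a certificate. The triangle inequality for $h$ also gives
$$h^2(q_1,q_2)\le12\,u(z)\qquad\text{for all }q_1,q_2\in\mathcal C(z). \tag{7}$$

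**Step 2: requests.** For each $v\in[0,1/2]$ with $w(v)<1$, the pair $(z,t)$ makes a *request* $(r,m)$. Here $r$ is the smallest number of the form $(1+\eta)^{-j}$, with integer $j\ge0$, that is at least $w(v)$. The size $m$ is the largest power of two not exceeding $(v+r)/r^2$. Thus
$$1\le m\le n_r,\qquad m\le2/r^2,\qquad1/N\le r\le1 .$$
The request is *coarse* if $w(v)<2w_0/\eta$, and *fine* otherwise. It is *served* by a task $i\le t$ if $N_i(z)\ge\beta'm$ and:

- for a coarse request, $\rho(t,i)\le2r$;
- for a fine request, $\rho(t,i)\le\lambda r$ and $\mathrm{TV}(p_t(z),p_i(z))\le\eta r$.

Call $z$ *covered* if all its requests in the current task are served. These notions are used only in the analysis.

**Lemma A.2.** *In a valid round, a covered pair $z$ satisfies $u\le6w_0$ and*
$$|(q-p_t(z))f^*|\le A_0b+20w_0/\eta\qquad\text{for all }q\in\mathcal C(z).$$

*Proof.* If $w_0<1$, the request for $v=0$ is coarse and gives $u\le3r\le6w_0$. If $w_0=1$, this bound is trivial.

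Fix $E=\{f^*>y\}$ and $v=v(y)$. If $w_0\le1/4$, then $w(v)\le1/2$. So $w(v)=1$ implies $|q(E)-p_t(E)|\le1\le4w_0$.

Otherwise, let $i$ serve the request for $v$. Let $q'$ be the law associated with $q$ and $i$ in the definition of $\mathcal C(z)$. Then
$$h^2(q',p_i)\le\frac{4\beta_k}{\beta'm}\le\frac{\eta^2r^2}{32(v+r)},\qquad\mathrm{Var}_{p_i}\mathbf 1_E\le2(v+r).$$
By (F1), $|q'(E)-p_i(E)|\le\eta r$. Adding $\mathrm{TV}(q,q')$ and $\mathrm{TV}(p_i,p_t)$ gives
$$|q(E)-p_t(E)|\le\begin{cases}(\lambda+2\eta)r\le A_0w(v)&\text{for a fine request,}\\(4+\eta)r\le20w_0/\eta&\text{for a coarse request.}\end{cases}$$
Integrating over $y\in[0,1]$ proves the lemma. ∎

**Step 3: the descent finds uncovered pairs.**

**Lemma A.3.** *For a sufficiently large $K=K(\lambda,A)$, in a valid round with $W:=G(s_t)>\epsilon$, the selected pair is uncovered with probability at least $1/K$.*

*Proof.* All quantities at a state $s$ refer to the pair $(s,\pi(s))$, and $p$ is its true law. Write $\langle g\rangle=\sum_{j\ge0}(\tilde P^jg)(s_t)$. Then $\langle e\rangle=W$ and $u\le e$. The probability in question is $W_{\rm unc}/W$, where $W_{\rm unc}=\langle e\mathbf 1_{\rm uncovered}\rangle$.

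*Variance bounds.* For $g\in[0,1]^{\mathcal S}$, put $\sigma_g^2=(1-u)\mathrm{Var}_{q^+}(\gamma g)$. We have $\sigma_g^2\le\tilde P(g^2)-(\tilde Pg)^2$, so telescoping gives
$$\langle\sigma_g^2\rangle\le2\langle(g-\tilde Pg)_+\rangle. \tag{8}$$
By (7) and (F1), every $q\in\mathcal C$ satisfies
$$(1-u)\,|(q-q^+)(\gamma g)|\le12u+7\sqrt u\,\sigma_g. \tag{9}$$

Let $X=U-V_t^*\in[0,1]^{\mathcal S}$ and $\sigma=\sigma_G+\sigma_X$. By (8), $\langle\sigma_G^2\rangle\le2W$. We have $V_t^*(s)\ge pf^*$, $\;f^*=f_L+\gamma(G-X)$ and $pf_L\ge q^-f_L$. Therefore
$$X-\tilde PX\le u+(1-u)(q^+-p)f^*\le e+24u+7\sqrt u\,\sigma .$$
By (8) and Cauchy–Schwarz, $x=\langle\sigma_X^2\rangle$ satisfies $x\le50W+14\sqrt W(\sqrt{2W}+\sqrt x)$. Hence
$$\langle\sigma^2\rangle\le CW. \tag{10}$$

*Local bounds.* Let $\xi=U(s)-pf_U\ge0$, so that $\xi\le u+(1-u)(q^+-p)f_U$. At covered states put $a=w_0$ and $\tilde b=b$. At uncovered states put $a=e$ and $\tilde b=0$. Then at every state
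$$u\le6a,\qquad\xi\le A_0\tilde b+C(a+\sqrt a\,\sigma),\qquad e\le2A_0\tilde b+C(a+\sqrt a\,\sigma). \tag{11}$$
At uncovered states this follows from $f_U=f_L+\gamma G$ and (9). At covered states it follows from $f_U=f^*+\gamma X$, $\;f_L=f^*-\gamma(G-X)$, (9) and Lemma A.2.

*Comparison with the allocation.* Let $Y=U_t^n-U$, which takes values in $[-1,4]$. Let $F=\{s:U_t^n(s)=4\}$, which does not contain $s_t$. Outside $F$, (2) gives
$$Y(s)\ge\gamma\,pY+Ab+Kw_0-\xi .$$
Let $\varphi(x)=x-\eta x^2/8$. On $[-1,4]$ its derivative lies in $[1-\eta,1+\eta]$, and $\varphi\ge-2$. By concavity, (7) and (F1),
$$\tilde P\varphi(Y)\le\varphi(\gamma q^+Y)-\frac\eta8\mathrm{Var}_{q^+}(\gamma Y)+2u\le\varphi(\gamma pY)+Cu .$$
In the last step, the negative variance term absorbs the square-root term of (F1). Combining these inequalities with (11), outside $F$ we have
$$\varphi(Y)-\tilde P\varphi(Y)\ge c_0\tilde b+\frac K2w_0-C(a+\sqrt a\,\sigma). \tag{12}$$

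Run the substochastic chain $\tilde P$ from $s_t$. Let $\langle\cdot\rangle^\circ$ denote expected sums strictly before it enters $F$, and let $P_F$ be the probability that it enters $F$. Put
$$\mathrm{Err}=\langle a\rangle^\circ+\sqrt{\langle a\rangle^\circ W}.$$
We have $\varphi(Y)\ge1$ on $F$, and $\varphi(Y(s_t))\le\epsilon/K<W/K$. Summing (12) and using (10) gives
$$c_0\langle\tilde b\rangle^\circ+P_F+\frac K2\langle w_0\rangle^\circ\le\frac WK+C\,\mathrm{Err}.$$
Since $G\le1$, (10) and (11) also give
$$W\le\langle e\rangle^\circ+P_F\le2A_0\langle\tilde b\rangle^\circ+P_F+C\,\mathrm{Err}.$$
Combine the two bounds, use $\langle a\rangle^\circ\le\langle w_0\rangle^\circ+W_{\rm unc}$, and apply the AM–GM inequality to the square root. The result is
$$W+\frac K2\langle w_0\rangle^\circ\le\frac{C_1W}K+\frac W4+C_2\big(\langle w_0\rangle^\circ+W_{\rm unc}\big).$$
For $K=\max\{2,4C_1,2C_2\}$, this yields $W_{\rm unc}\ge W/K$. ∎

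**Step 4: packing.** Whenever an uncovered pair $z$ is selected, designate one of its unserved requests $(r,m)$ by a fixed rule, before the batch is drawn. If $M\ge\beta'm$, call the round a *success of weight $m$*. We bound the total weight of all successes.

Fix $z$, $r$, $m$ and the type of the request, and let $n(z)=\sum_in(z,i)$. The corresponding successes occur in distinct tasks, and none of these tasks serves a later one. The ball of radius $r$ around each of them carries allocation at least $m$.

For coarse requests, the tasks are pairwise more than $2r$ apart. Their balls are disjoint, so the total weight is at most $n(z)$.

For fine requests we give two bounds. Let $\mathcal P_r$ be the largest number of tasks in a ball of radius $r$ that are pairwise more than $\lambda r$ apart.

First, consider the successes within distance $r$ of a given task $i$. Their laws at $z$ are within total variation $r$ of $p_i(z)$, in a space of dimension at most $B$. They split into at most $(1+4/\eta)^B$ classes of total-variation diameter at most $\eta r$. Two successes in one class are more than $\lambda r$ apart, since otherwise the earlier would serve the later. So $i$ lies in at most $(1+4/\eta)^B\mathcal P_r$ of the balls. The total weight is therefore at most $(1+4/\eta)^B\mathcal P_r\,n(z)$.

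Second, a fine request has $w_0\le\eta r/2$. The ball of radius $\eta r/2$ around its task carries allocation at least $1/w_0\ge2/r\ge rm$. These smaller balls are disjoint, since a success within distance $\eta r$ would serve the later task. So the total weight is also at most $n(z)/r$.

By Definition 3.4, $\min\{\mathcal P_r,1/r\}\le2\Psi(\lambda)$. There are at most $C\ln^2(eN)$ choices of $(r,m)$. Summing over these and over $z$, the weight of all successes is always at most
$$\Phi=C(1+4/\eta)^B\,\Psi(\lambda)\,N\ln^2(eN).$$

**Step 5: the number of calls.** Let $k_*$ be the smallest positive even integer satisfying
$$k_*\ge8K\beta'\big(\Phi+N\ln(3/\delta)\big).$$
In rounds $k\in(k_*/2,k_*]$, the cap on the batch size exceeds every $\lceil\beta'm\rceil$. Let $Z_k\in[0,N]$ be the weight gained in round $k$. If the round is valid and simulates a batch, Lemma A.3 gives $\mathbb E[Z_k\mid\text{past}]\ge1/(2K\beta')$. Hence
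$$\mathbb E[e^{-Z_k/N}\mid\text{past}]\le e^{-1/(4K\beta'N)}.$$
Since $\sum_kZ_k\le\Phi$, the probability that all these rounds are valid and simulate a batch is at most
$$\exp\Big(\frac\Phi N-\frac{k_*}{8K\beta'N}\Big)\le\frac\delta3 .$$

The first $k_*$ batch sizes are independent. Each is at most $k_*$ and has mean at most $1+\ln k_*$. By a Chernoff bound, with probability at least $1-\delta/3$ their sum is at most
$$2k_*(1+\ln k_*)+k_*\ln(3/\delta).$$
Solving for $k_*$, using $\beta'=CB\ln(2k_*/\delta)$, gives the stated bound.

Finally, suppose that $A>4$. Declare every request coarse, and take $A_0=(4+\eta)(1+\eta)$ with $\eta$ small enough that $c_0>0$. Lemma A.2 still holds, because $(4+\eta)r\le A_0w(v)$. The factor $(1+4/\eta)^B$ then disappears from Step 4. ∎

### A.3 Proof of Theorem 4.2

Use the constants of Appendix A.1, and let $n$ be the rival's expected call counts. Fix $t$. For every pair $z$, apply Lemma A.1 to the allocation $\nu n$, obtaining laws $q_i^z$. Under $n$, each of these perturbations has total divergence at most $3\eta/\nu$.

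Consider the MDP in which the controller chooses an action and also chooses between the laws $p_t(z)$ and $q_t^z$. Its optimal value $U\in[0,D]^{\mathcal S}$ satisfies (1), and $U(s)\ge q_t^zf_U$ for every $z=(s,a)$.

Take an optimal deterministic stationary policy of this MDP. The perturbations add no outcome except $\top$, so the policy reaches at most $\nu$ states in fewer than $H$ steps. Form a lifetime by perturbing exactly those pairs at these states for which the policy chooses $q_t^z$. This lifetime is $\kappa$-Lipschitz, and its total divergence is at most $3\eta$. Its optimal value in task $t$ is at least
$$U(s_t)-D\gamma^H\ge U(s_t)-\epsilon/D .$$

By (F3), the rival's output laws on the two lifetimes differ by at most $2\sqrt\eta\le1/3$ in total variation. Its error probability is at most $1/D<1/3$ on each. So the two optimal values differ by at most $2\epsilon/D$, and
$$U(s_t)\le V_t^*(s_t)+3\epsilon/D\le V_t^*(s_t)+\epsilon/K .$$

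Wherever $\tilde U(s)<4$, we have $U(s)<8\le D/2$, so every pair at $s$ is good. By (6) and Lemma A.1(d), $\min\{4,\tilde U\}$ is a supersolution of (2) for the allocation $2\Lambda\nu n$. This allocation is therefore sufficient. This proves the analogue of Theorem 3.3, and Theorem 3.5 gives the rest. ∎

### A.4 Proof of Theorem 5.1

Take $k=\Psi(\lambda)$ tasks, a center $o$ and a radius $r\le1/k$ as in Definition 3.4. If $k<4(1+\lambda)$, use instead a single task, with $k=1$ and $r=1/(4(1+\lambda))$. This changes only the constant $c$. In both cases $(1+\lambda)r\le1/4$.

Call these $k$ tasks *packed*. They arrive first, in order of nonincreasing distance from $o$. Put
$$\zeta=(\lambda-\kappa+1)r,\qquad\epsilon=\zeta/16,\qquad\mu_t=\tfrac14+\min\{\rho(o,t),r\},\qquad\tau_t=\mu_t+\lambda r-\zeta/2 .$$

**The lifetime.** Let $\gamma=1/2$, with rewards in $\{0,1/2\}$. The states are as follows.

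- A *sink* is absorbing and pays nothing. Tasks that are not packed start there.
- A *hub* has $T$ actions, called arms. In task $t$, each arm pays $1/2$ with probability $\mu_t$ and leads to the sink.
- Each packed task $t$ has its own start state $s_t$, with two actions. One pays nothing and leads to the hub. The other pays $1/2$ with probability $\tau_t/2$ and leads to the sink.

Only the laws of the arms vary across tasks. The lifetime is 1-Lipschitz with $B=2$, and $V_t^*(s_t)=\tau_t/4$ for packed $t$.

**The online cost.** Fix a packed task $t$ and an arm. Keep this arm's means in the earlier tasks, and raise its mean in task $t$ to $\mu_t+\lambda r$.

Every earlier task $i$ has $\mu_i\ge\mu_t$ and $\rho(i,t)>\lambda r$. So the new means $\mu'$ are 1-Lipschitz on tasks $1,\dots,t$. Extend them to all tasks by $\mu'_j=\min\{1,\min_{i\le t}[\mu_i'+\rho(i,j)]\}$. In the resulting 1-Lipschitz lifetime, task $t$ has value $\tau_t/4+2\epsilon$.

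Suppose that the planner makes at most $N'$ calls with probability at least $1/2$ on the original lifetime. Stop it when task $t$ ends or when it would exceed $N'$ calls. Consider the event that it completes task $t$ with $U(s_t)\le\tau_t/4+\epsilon$. This event has probability at least $0.4$ on the original lifetime and at most $0.1$ on the modified one.

Up to that time, only the calls to this arm in task $t$ have different laws. Each has divergence at most $\frac{16}3(\lambda r)^2$. By (F3), the stopped planner makes at least $0.03/(\lambda r)^2$ such calls in expectation. Summing over arms and packed tasks gives
$$N'\ge0.03\,kT/(\lambda r)^2. \tag{13}$$

**The rival.** Put $\iota=\epsilon/D$. For a packed task $t$, the rival's candidate table is
$$U(\text{sink})=\iota,\qquad U(\text{hub})=\tau_t/2,\qquad U(s_t)=\tau_t/4+\iota,$$
with value $D$ elsewhere. For any other task, the candidate is $\iota$ at the sink and $D$ elsewhere. These tables are tight. Inequality (1) always holds at a state of value $D$.

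Call an arm's outcome *foreign* if it does not lead to the sink. The rival tests the following conditions.

1. In task $o$, each arm has outcome $(1/2,\text{sink})$ with probability at most $1/4+\zeta/8$.
2. In each packed task, each arm has a foreign outcome with probability at most $\zeta/(8D)$.
3. In each task, the at most three inequalities (1) at the sink and the start state hold.

On a $\kappa$-Lipschitz lifetime, condition 1 bounds the probability of $(1/2,\text{sink})$ in a packed task $t$ by
$$\tfrac14+\zeta/8+\kappa\rho(o,t)\le\tau_t-3\zeta/8 .$$
With condition 2, every arm then has
$$pf_U\le\frac{\tau_t-3\zeta/8}2+\frac\iota2+\frac\zeta8\le\frac{\tau_t}2 .$$
So the three conditions imply (1).

On the actual lifetime, condition 1 holds with margin $\zeta/8$, no foreign outcome occurs, and condition 3 holds with margin $\iota/2$. In the following counts, constants depend on $\kappa$, $\lambda$ and $D$.

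- By Hoeffding's inequality, condition 1 is tested with error at most $1/(2DT)$ per arm using $O(r^{-2}\ln(2T))$ calls per arm.
- Condition 2 is tested with $\lceil8D\ln D/\zeta\rceil$ calls per arm and packed task, rejecting if any outcome is foreign.
- By Hoeffding's inequality, each inequality of condition 3 is tested with error at most $1/(6D)$ using $O(r^{-2})$ calls.

The rival outputs the candidate for task $t$ if all tests relevant to $t$ pass. Otherwise it outputs the constant table $D$. If the candidate violates (1), then some fixed tested condition is false, and its test passes with probability at most $1/D$. So the rival is sound. It is tight by a union bound.

Since $k\le1/r$, its cost is
$$N=O\big(Tr^{-2}\ln(2T)+kT/r+Tr^{-2}\big)=O\big(Tr^{-2}\ln(2T)\big).$$
Comparing this with (13) proves the theorem. ∎

## B Pseudo-code

**Algorithm 1: LiCert**

**Require:** discount $\gamma$, branching bound $B$, accuracy $\epsilon$, confidence $\delta$.

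1. Set $k\leftarrow1$ and all sample counts to zero.
2. For each task $t$, receive $s_t$ and $\rho(t,i)$ for $i<t$, and repeat:
   1. **Transfer.** Form $\mathcal C(z)$ and $u(z)$ with $\beta_k=8B\ln(2k/\delta)$. Solve (3).
   2. If $U(s_t)-L(s_t)\le\epsilon$, output $(U,\pi,L)$ and go to the next task.
   3. **Selection.** Descend from $s_t$ using (4). Let $z=(s,\pi(s))$ at the stopping state.
   4. **Simulation.** Draw $x$ uniformly from $(0,1)$ and set $M=\min\{k,\lfloor1/x\rfloor\}$. Simulate $z$ in task $t$ exactly $M$ times.
   5. Update $N_t(z)$ and $\hat p_t(z)$, and set $k\leftarrow k+1$.
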